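\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{assm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\renewcommand{\Re}{\mathbb{R}}
\newcommand{\Tr}{\top}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\C}{\mathcal{S}}
\newcommand{\IntC}{\mathrm{Int}(\mathcal{S})}
\newcommand{\dC}{\partial\mathcal{S}}
\newcommand{\Bs}{B_{s}}
\newcommand{\WaHat}{\hat{W}_{a}}
\newcommand{\WcHat}{\hat{W}_{c}}
\newcommand{\WaTilde}{\tilde{W}_{a}}
\newcommand{\WcTilde}{\tilde{W}_{c}}

\title{\LARGE \bf
A short proof of the safe Q-learning theorem\\ under corrected hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Safe Q-learning adds the gradient of a reciprocal barrier function to an
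actor-critic controller for a linear system. Bandyopadhyay and Bhasin state that,
under persistent excitation, the constraint set is forward invariant and the
state and weight errors are uniformly ultimately bounded. Two counterexamples
show that this fails for general barrier functions. We give a short proof of
all the stated conclusions, assuming persistent excitation, a well-defined actor
law, and two explicit conditions on the barrier. The first condition is weaker
than a bound used tacitly in the original proof. The second controls a Bellman
residual that the original proof omits. Both hold automatically for valid
monotone radial barriers on ellipsoids centred at the origin, including the
original example. The proof rests on one differential inequality for the barrier
and one for the critic. It uses neither the Riccati equation nor a composite
Lyapunov function.
\end{abstract}

\section{Introduction}
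Continuous-time Q-learning tunes a linear quadratic regulator from trajectory
data, without identifying the system matrix \cite{vam}. The controller acts on
the plant while it learns, so any state constraint must hold during learning
too. Control barrier functions \cite{ames} are a standard tool for this purpose.

Bandyopadhyay and Bhasin \cite{bb} combine the two ideas by adding a barrier
gradient term to the learned policy. Their Theorem~1 states that the constraint
set is forward invariant and that the state and both weight errors are uniformly
ultimately bounded (UUB). Its proof differentiates a sum of four terms: the
optimal value function, the barrier, and the two squared weight errors.

A shorter route to safety is to differentiate the barrier alone and treat the
learned policy as a bounded input. Cohen and Belta
\cite[Theorem 1, Corollary 1]{cohen} take this route, as does an earlier paper
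of Bandyopadhyay and Bhasin \cite[Theorem 1]{bb0}. Both arguments bound the
actuated part of the barrier gradient from below by a multiple of the whole
gradient. For a radial barrier on a ball, no such bound exists when there are
fewer inputs than states; see \cite{brunke} for a general discussion.

For the critic, exponential stability of a gradient estimator under persistent
excitation (PE) is classical \cite{anderson,sastry}. However, the critic is also
driven by a Bellman residual, which in general is nonzero under a non-optimal
policy. Osinenko, Yaremenko and Osokin \cite{osinenko} pointed out the omission of
such a term in another actor-critic scheme. It is also missing from the error
equation of \cite{bb}. There it contains the energy of the barrier feedback,
which has no a priori bound.

\subsection{Contributions}
Theorem~1 of \cite{bb} cannot be proved exactly as printed.
Section~\ref{sec:examples} gives a valid barrier for which the state reaches the
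boundary in finite time. It gives another for which safety and PE hold but the
critic is unbounded; in that example the actor uses the known input weight, as it
does in the proof in \cite{bb}.

We prove every conclusion of the theorem in its original setting (PE and a
well-defined actor law) after adding one condition for each failure,
Assumptions~\ref{as:drift} and~\ref{as:boundary}. The proof has three steps.
Completing a square gives safety. PE then bounds the barrier, and hence the
residual. A contraction estimate finally bounds the critic. If one grants the
drift bound and the error equation on which the proof in \cite{bb} relies, the
second step can be deleted and nothing further is assumed. For valid monotone
radial barriers on centred ellipsoids, both added conditions are automatic
(Corollary~\ref{cor:main}).

The first step follows the idea of \cite{cohen,bb0}, with the usual nonlinear
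damping estimate \cite{kkk,issf}. The third is the classical PE argument
\cite{anderson,sastry}, written out in full. We have not found the second step
or the counterexamples in the literature.

\subsection{Mathematical notations used}
The symbol $\norm{\cdot}$ stands for the Euclidean norm and its induced matrix
norm, and $\succ$, $\succcurlyeq$ for the usual orders on symmetric matrices.
The interior and boundary of $\C$ are $\IntC$ and $\dC$. We write $x\to\dC$ when
$x\in\IntC$ and the distance from $x$ to $\dC$ tends to zero.

\section{Problem Formulation and Preliminaries}
The setting is that of \cite{bb}. The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad x\in\Re^n,\quad u\in\Re^m,
\end{equation}
with $(A,B)$ controllable and $B$ of full rank. The running cost is
$\frac12(x^{\Tr}Mx+u^{\Tr}Ru)$, where $M\succcurlyeq0$, $R\succ0$ and
$(\sqrt M,A)$ is detectable. The constraint set $\C$ is compact and contains the
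origin. The controller below is defined only on $\IntC$, so forward invariance
refers, as in \cite{bb}, to initial states in $\IntC$.

\subsection{Continuous-time Q-learning}
Let $P$ be the stabilizing solution of the Riccati equation
$A^{\Tr}P+PA-PBR^{-1}B^{\Tr}P+M=0$. Put $X=[x^{\Tr}\;u^{\Tr}]^{\Tr}$, and let
$\phi(X)$ list the monomials $X_iX_j$ with $i\le j$. The ideal critic weight
$W_c$ is defined by
\[
W_c^{\Tr}\phi(X)=\frac12X^{\Tr}
\begin{bmatrix}Q_{11}&Q_{12}\\Q_{21}&Q_{22}\end{bmatrix}X,
\]
where $Q_{11}=PA+A^{\Tr}P+P+M$, $Q_{12}=Q_{21}^{\Tr}=PB$ and $Q_{22}=R$. The
ideal actor weight is $W_a=-Q_{12}Q_{22}^{-1}$. Our proof uses only that $W_c$
and $W_a$ are constant.

\subsection{Control barrier functions}
Let $h$ be a $C^1$ function with $\C=\{h\ge0\}$, $\IntC=\{h>0\}$ and
$\dC=\{h=0\}$.

\begin{defn}[\cite{ames}]
A $C^1$ function $\Bs:\IntC\to\Re$ is a reciprocal control barrier function
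(RCBF) if, for some class $\mathcal K$ functions $\alpha_1,\alpha_2,\alpha_3$
and all $x\in\IntC$,
\begin{gather}
1/\alpha_1(h(x))\le\Bs(x)\le1/\alpha_2(h(x)),\label{eq:rcbf1}\\
\inf_u\nabla\Bs(x)^{\Tr}(Ax+Bu)\le\alpha_3(h(x)).\label{eq:rcbf2}
\end{gather}
\end{defn}

More generally, a \emph{barrier} is a $C^1$ function $\Bs:\IntC\to[0,\infty)$
with $\Bs(x)\to\infty$ as $x\to\dC$. It is \emph{valid} if it satisfies
\eqref{eq:rcbf2}. This covers every RCBF, and also allows $\Bs(0)=0$, as in the
example of \cite{bb}. We write
\[
g(x)\triangleq B^{\Tr}\nabla\Bs(x),\qquad G(x)\triangleq1+\norm{g(x)}^2 .
\]

\section{Safe Q-Learning}
The control law is
\begin{equation}\label{eq:control}
u=\WaHat^{\Tr}x-k_{sb}R^{-1}g(x)+d(t),\qquad k_{sb}>0 .
\end{equation}
The law of \cite{bb} has $d=0$. We allow any bounded, piecewise continuous
exploration signal $d$.

\subsection{Actor-Critic based online learning}
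Fix $T>0$. For $t\ge T$, define
\begin{gather*}
\psi(t)\triangleq\phi(X(t))-\phi(X(t-T)),\quad
\omega\triangleq\frac{\psi}{1+\norm{\psi}^2},\\
r(t)\triangleq\frac12\int_{t-T}^{t}(x^{\Tr}Mx+u^{\Tr}Ru)\,ds .
\end{gather*}
Note that $\norm{\omega}\le\frac12$. The update laws of \cite{bb}, with gains
$\eta_c,\eta_a>0$, are
\begin{align}
\dot{\hat W}_c&=-\eta_c\frac{\psi}{(1+\norm{\psi}^2)^2}
(\WcHat^{\Tr}\psi+r),\label{eq:critic}\\
\dot{\hat W}_a&=\mathrm{proj}\big(-\eta_a(\hat Q_{21}^{\Tr}\hat Q_{22}^{-1}
+\WaHat)\big).\label{eq:actor}
\end{align}
The blocks $\hat Q_{21},\hat Q_{22}$ are read from $\WcHat$. The continuous
projection operator \cite{lw} keeps $\norm{\WaHat}\le\overline W_a$. We hold the
critic constant until its first data window is complete at $t=T$.

As in \cite{bb}, the actor law is taken to be \emph{well defined}, meaning that
$\hat Q_{22}$ does not become singular. This proviso disappears if the known
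block $Q_{22}=R$ is used in place of $\hat Q_{22}$, which is how the proof in
\cite{bb} evaluates \eqref{eq:actor}. Theorem~\ref{thm:main} covers both versions.

Let $\WaTilde=W_a-\WaHat$ and $\WcTilde=W_c-\WcHat$. Then \eqref{eq:critic} reads
\begin{equation}\label{eq:error}
\dot{\tilde W}_c=-\eta_c\,\omega\,(\omega^{\Tr}\WcTilde-\rho),\qquad
\rho\triangleq\frac{W_c^{\Tr}\psi+r}{1+\norm{\psi}^2}.
\end{equation}
The error equation used in \cite{bb} is \eqref{eq:error} without the residual
$\rho$.

The first assumption below is the PE hypothesis of \cite{bb}. The other two are
the added conditions.

\begin{assm}\label{as:pe}
There are $\mu,\tau>0$ such that
$\int_t^{t+\tau}\omega\omega^{\Tr}ds\succcurlyeq\mu I$ for all $t\ge T$.
\end{assm}

\begin{assm}\label{as:drift}
There is $c\ge0$ such that $\nabla\Bs(x)^{\Tr}Ax\le c\,(1+\norm{g(x)})$ on
$\IntC$.
\end{assm}

\begin{assm}\label{as:boundary}
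There are a nonzero quadratic form $q$ on $\Re^n$ and a number $\nu$ such that
$(q(x)-\nu)/G(x)\to0$ as $x\to\dC$.
\end{assm}

\begin{rem}
The proof in \cite{bb} uses $\nabla\Bs^{\Tr}Ax\le c\norm{g}$ when it introduces
the constant $\overline{\mathcal B}$. That bound implies
Assumption~\ref{as:drift}. Assumption~\ref{as:boundary} holds for every barrier
on an ellipsoid $\{q\le1\}$. It also holds, for any shape of $\C$, if
$\norm{g(x)}\to\infty$ as $x\to\dC$.
\end{rem}

\subsection{Safety and Stability Analysis}
We use UUB in its global sense. A signal $z$ is UUB if there is a constant
$\bar z$ such that, for every $K$, the solutions with
$\Bs(x(0))+\norm{\WcTilde(0)}\le K$ have a common bound on $\norm{z}$ and satisfy
$\norm{z}\le\bar z$ after a common time. Constants may depend on the problem
data, including $\mu$, $\tau$ and $\sup\norm{d}$.

\begin{thm}\label{thm:main}
Let $\Bs$ be a barrier and $x(0)\in\IntC$. Consider \eqref{eq:plant} under
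\eqref{eq:control}--\eqref{eq:actor}, with any positive gains and a well-defined
actor law.
\begin{itemize}
\item[(i)] Under Assumption~\ref{as:drift}, every maximal solution exists for all
$t\ge0$ and has $x(t)\in\IntC$. The signals $x$ and $\WaTilde$ are UUB.
\item[(ii)] Under Assumptions~\ref{as:pe}--\ref{as:boundary}, $\WcTilde$ and
$\Bs(x)$ are also UUB.
\item[(iii)] Under Assumptions~\ref{as:pe} and~\ref{as:drift}, if $\WcTilde$
obeys \eqref{eq:error} with $\rho=0$, as in \cite{bb}, then it tends to zero
exponentially.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: safety.} Put $\beta(t)=\Bs(x(t))$ and
$\kappa=k_{sb}/(2\norm{R})$. By compactness of $\C$ and the projection,
$\norm{\WaHat^{\Tr}x+d}\le\bar w$ for a constant $\bar w$.
Assumption~\ref{as:drift} gives
\begin{equation}\label{eq:key}
\dot\beta\le c+(c+\bar w)\norm{g}-2\kappa\norm{g}^2\le C-\kappa G,
\end{equation}
where $C=c+\kappa+(c+\bar w)^2/(4\kappa)$. Hence $\beta(t)\le\beta(0)+Ct$, so on
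bounded time intervals $x$ stays in a compact subset of $\IntC$. On such
intervals $u$ is bounded, and \eqref{eq:critic} is an affine equation with
bounded coefficients. The solution therefore continues for all time. Since
$x\in\C$ and $\norm{\WaTilde}\le\norm{W_a}+\overline W_a$, this proves (i).

\emph{Step 2: the residual.} Scale $q$ and $\nu$ so that $q(x)=v^{\Tr}\phi(X)$
with $\norm v=1$, and put $\Delta=T+\tau$. Since
$(v^{\Tr}\omega)^2\le\frac12|v^{\Tr}\psi|$, Assumption~\ref{as:pe} gives, for all
$t\ge0$,
\begin{equation}\label{eq:move}
\begin{aligned}
\mu&\le\frac12\int_{t+T}^{t+\Delta}|q(x(s))-q(x(s-T))|\,ds\\
&\le\int_t^{t+\Delta}|q(x(s))-\nu|\,ds .
\end{aligned}
\end{equation}
By Assumption~\ref{as:boundary}, there is $L\ge0$ such that
$|q-\nu|\le\kappa\mu G/(C\Delta+1)$ wherever $\Bs\ge L$.

If $\beta\ge L$ throughout $[t,t+\Delta]$, then \eqref{eq:move} gives
$\kappa\int_t^{t+\Delta}G\,ds\ge C\Delta+1$, and by \eqref{eq:key} $\beta$ drops
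by at least $1$. Otherwise $\beta<L$ somewhere in the interval, and
$\dot\beta\le C$ afterwards. In both cases
\[
\beta(t+\Delta)\le\max\{\beta(t)-1,\;L+C\Delta\}.
\]
Iterating from $\beta\le\beta(0)+C\Delta$ on $[0,\Delta]$, we get
$\beta(t)\le L+C\Delta$ for $t\ge(\beta(0)+1)\Delta$. Thus $\beta$ is UUB.

By \eqref{eq:control}, the running cost is at most $c_rG$ for a constant $c_r$.
Integrating \eqref{eq:key} over $[t-T,t]$ bounds $r(t)$ and yields
\begin{equation}\label{eq:rho}
|\rho(t)|\le\frac{\norm{W_c}}2+\frac{c_r}{\kappa}\big(\beta(t-T)+CT\big).
\end{equation}
So $\rho$ is UUB as well.

\emph{Step 3: the critic.} Put $e=\omega^{\Tr}\WcTilde-\rho$. By
\eqref{eq:error},
\begin{equation}\label{eq:energy}
\frac{d}{dt}\norm{\WcTilde}^2=-2\eta_c\,e(e+\rho)\le\eta_c(\rho^2-e^2).
\end{equation}
Fix $t\ge T$, and let $|\cdot|_2$ be the norm of $L^2[t,t+\tau]$. For $s$ in this
interval,
\[
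\omega(s)^{\Tr}\WcTilde(t)=e(s)+\rho(s)+\eta_c\,\omega(s)^{\Tr}\!\int_t^s\omega e .
\]
Take $L^2$ norms, using Assumption~\ref{as:pe} on the left and
$\norm\omega\le\frac12$ with the Cauchy--Schwarz inequality on the right. With
$\ell=1+\eta_c\tau/4$,
\[
\mu\norm{\WcTilde(t)}^2\le(\ell|e|_2+|\rho|_2)^2\le2\ell^2(|e|_2^2+|\rho|_2^2).
\]
Put $\theta=\eta_c\mu/(2\ell^2)$, which lies in $(0,1)$ because $\mu\le\tau/4$.
Integrating \eqref{eq:energy} now gives
\[
\norm{\WcTilde(t+\tau)}^2\le(1-\theta)\norm{\WcTilde(t)}^2+2\eta_c|\rho|_2^2 .
\]
Suppose $|\rho|\le\bar\rho$ on $[t_1,\infty)$, where $t_1\ge T$. Iterate, and use
\eqref{eq:energy} on the last incomplete window. For $t\ge t_1$,
\begin{equation}\label{eq:final}
\norm{\WcTilde(t)}^2\le(1-\theta)^{\lfloor\frac{t-t_1}{\tau}\rfloor}
\norm{\WcTilde(t_1)}^2+\frac{3\eta_c\tau\bar\rho^2}{\theta}.
\end{equation}
Taking $\bar\rho=0$ proves (iii), without Step~2. For (ii), apply
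\eqref{eq:final} first with $t_1=T$ and the uniform bound on $\rho$, and then
from the time at which the ultimate bound on $\rho$ takes effect.
\end{proof}

\begin{cor}\label{cor:main}
Assumptions~\ref{as:drift} and~\ref{as:boundary} hold in each of these cases.
\begin{itemize}
\item[(a)] $\C=\{x^{\Tr}\Pi x\le1\}$ with $\Pi\succ0$, and
$\Bs(x)=b(x^{\Tr}\Pi x)$ is a valid barrier with $b$ nondecreasing and $C^1$.
\item[(b)] $B$ has rank $n$, and $\Bs$ is a barrier with
$\norm{\nabla\Bs(x)}\to\infty$ as $x\to\dC$.
\end{itemize}
In these cases, therefore, Theorem~1 of \cite{bb} holds under its original
hypotheses of PE and a well-defined actor law.
\end{cor}

\begin{proof}
(a) Assumption~\ref{as:boundary} holds with $q=x^{\Tr}\Pi x$ and $\nu=1$. We have
$g=2b'B^{\Tr}\Pi x$ and $\nabla\Bs^{\Tr}Ax=2b'x^{\Tr}\Pi Ax$. Let
$N=\ker B^{\Tr}\Pi$. On $N\cap\IntC$, condition \eqref{eq:rcbf2} bounds
$2b'x^{\Tr}\Pi Ax$ from above. Since $b'$ is unbounded near $1$, homogeneity
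forces $x^{\Tr}\Pi Ax\le0$ on $N$. This quadratic form is Lipschitz on bounded
sets, and the distance from $x$ to $N$ is at most a constant times
$\norm{B^{\Tr}\Pi x}$. Hence $x^{\Tr}\Pi Ax\le c\norm{B^{\Tr}\Pi x}$ on $\C$ for
some $c$. Multiplying by $2b'\ge0$ gives Assumption~\ref{as:drift}.

(b) Here $\norm{\nabla\Bs}$ is at most a constant times $\norm g$. Both
assumptions follow, with any nonzero $q$, because $\C$ is bounded.
\end{proof}

\begin{rem}
The bounds on $x$ and $\WaTilde$ come from the sizes of $\C$ and of the
projection set. Like the statement in \cite{bb}, Theorem~\ref{thm:main} does not
assert that they are small. Part (ii) adds one conclusion: the state eventually
keeps a positive distance from $\dC$ that is independent of the initial
condition.
\end{rem}

\section{Examples}\label{sec:examples}
The system simulated in \cite{bb} has $A=[0,1;\,1.6,2.8]$ and $B=[0;1]$. Its
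barrier is radial, with $\Pi=I/1.5^2$ and $b(s)=s^2/(1-s)^2$. Since
$\nabla\Bs^{\Tr}Ax=(2.6x_1+2.8x_2)\,g$, the barrier is valid and
Corollary~\ref{cor:main}(a) applies.

The two examples below have $d=0$. They show that neither added assumption can
simply be deleted. The proof of Theorem~\ref{thm:main} does not depend on them.

\subsection{Loss of safety without Assumption~\ref{as:drift}}
Take $\dot x_1=x_2$, $\dot x_2=u$, with $M=I$, $R=k_{sb}=1$ and
$\overline W_a=\frac14$. Let $\Bs=1/h$, where
\[
h(x)=\frac{13}{12}-x_1^2-\int_0^{x_2}y\big[(y-1)^2+(x_1-1)^2\big]dy .
\]
The function $h$ tends to $-\infty$ at infinity, and its only critical point is
its maximum at the origin. So $\C$ is compact with smooth boundary. The point
$x^*=(1,1)$ lies on $\dC$, and
\[
\nabla h(x^*)=(-2,0),\qquad g(x)=\frac{x_2\norm{x-x^*}^2}{h(x)^2}.
\]
In $\IntC$, $g$ vanishes only where $x_2=0$, and there $Ax=0$. Elsewhere the
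infimum in \eqref{eq:rcbf2} is $-\infty$. Hence $\Bs$ is an RCBF.
Assumption~\ref{as:boundary} holds with $q=x_2(x_1-x_2)$ and $\nu=0$, because
$|g|\to\infty$ at every boundary point where $q\ne0$.

Put $s=1-x_1$ and $\xi=(x_2-1)/s$. Consider the wedge $0<s\le s_0$,
$2\le\xi\le5$, with $s_0<T$ small. On it $h=2s+O(s^2)>0$, so
$g=\frac14(1+\xi^2)+O(s)$. Also $w=\WaHat^{\Tr}x$ satisfies $|w|\le\frac12$. The
closed loop obeys
\[
\dot s=-x_2\le-1,\qquad s\dot\xi=w+\xi-\tfrac14(1+\xi^2)+O(s).
\]
The expression $\xi-\frac14(1+\xi^2)$ equals $\frac34$ at $\xi=2$ and $-\frac32$
at $\xi=5$. For small $s_0$, no solution can therefore leave through the sides of
the wedge. Every solution starting in it reaches $x^*$ within time $s_0$, with
bounded input, whatever the actor does.

This happens before the first critic window is complete, so excitation cannot
prevent it. At $x^*$ we have $\nabla h^{\Tr}(Ax+Bu)=-2$ for every $u$. Thus every
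continuation with bounded input leaves $\C$.

\subsection{An unbounded critic without Assumption~\ref{as:boundary}}
Take $n=m=2$, $B=M=R=I$, $k_{sb}=\overline W_a=1$ and $T=\pi$. Let $A=aJ$, where
$J$ is the counterclockwise quarter turn and $a>0$ is chosen below.
Condition \eqref{eq:rcbf2} and Assumption~\ref{as:drift} hold for every barrier,
since $B=I$. We use \eqref{eq:actor} with $R$ in place of $\hat Q_{22}$. The plan
is to prescribe a trajectory with rare bursts of control energy and then build a
barrier that produces it.

\emph{The set.} The constant $1$ and the ten quadratic monomials on $\Re^4$ are
linearly independent. The determinant of their values at eleven points is thus a
nonzero polynomial in those points. Choose eleven points $(y_i,v_i)$ where it is
nonzero, with $(Jy_i)^{\Tr}v_i>0$ and the $y_i$ on distinct rays from the origin.
Interpolation in polar coordinates gives a smooth $1$-periodic curve $\gamma$
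that winds once around the origin, satisfies $(J\gamma)^{\Tr}\gamma'>0$, and
passes through each $y_i$ with velocity $v_i$. No nonzero quadratic form is then
constant along $(\gamma,\gamma')$. The same holds along its invertible linear
image $X^\circ=(\gamma,\gamma'-A\gamma)$. Define the $C^1$ function $h$ by
$h(\lambda\gamma(\sigma))=1-\lambda^2$ for $\lambda\ge0$.

\emph{The trajectory.} Let $f=\sum_{j\ge1}f_j$, where $f_j\ge0$ is smooth, is
supported in $I_j=[j^3,j^3+2^{-j}]$, and has $\int f_j^2=j$. Then
$\int f<\infty$ by Cauchy--Schwarz, and $\int_0^tf^2=o(t)$. Put
\[
x(t)=\sqrt{\frac{t+1}{t+2}}\;\gamma\Big(t-\int_t^\infty f\Big),\qquad
u=\dot x-Ax,
\]
so that $1/h(x(t))=t+2$. Feed these signals into \eqref{eq:critic} and
\eqref{eq:actor}, from any admissible initial weights. This gives $\WcHat$ and a
$C^1$ function $\WaHat$ on $[0,\infty)$.

\emph{The barrier.} Put $g_*=\WaHat^{\Tr}x-u$ and
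$\beta_*(t)=\beta_0+\int_0^tg_*^{\Tr}\dot x$. There are $\delta,c_1>0$,
independent of $a$, such that
\[
\begin{aligned}
g_*^{\Tr}\dot x&\ge a(Jx)^{\Tr}\dot x-\norm x\norm{\dot x}-\norm{\dot x}^2\\
&\ge a\delta-c_1(1+f^2).
\end{aligned}
\]
Choose $a$ with $a\delta\ge c_1+2$, and then $\beta_0$ so large that
$\beta_*(t)>t+2$ for all $t\ge0$. Extend $x$, $g_*$ and $\beta_*$ slightly to
negative times as $C^1$ functions. Near the trajectory, set
\[
F(y)=\beta_*(t)+g_*(t)^{\Tr}(y-x(t)),\qquad t=\frac1{h(y)}-2 .
\]
Then $F$ is $C^1$. For $t\ge0$ we have $F(x(t))>1/h(x(t))$ and, because
$\dot\beta_*=g_*^{\Tr}\dot x$, also $\nabla F(x(t))=g_*(t)$.

The trajectory is closed in $\IntC$. Take a smooth cutoff
$\chi:\IntC\to[0,1]$ that equals $1$ near it and is supported where $F>1/h$.
Define $\Bs=\chi F+(1-\chi)/h$. This function is at least $1/h$ and is bounded on
each set $\{h\ge\epsilon\}$, so it satisfies \eqref{eq:rcbf1} and is an RCBF. By
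construction $u=\WaHat^{\Tr}x-\nabla\Bs(x)$. Thus $(x,\WcHat,\WaHat)$ is a
closed-loop solution that stays in $\IntC$.

\emph{Excitation.} Form $\psi^\circ$ and $\omega^\circ$ from $X^\circ$. If
$v^{\Tr}\psi^\circ\equiv0$, then $v^{\Tr}\phi(X^\circ)$ has periods $1$ and $\pi$.
It is therefore constant, so $v=0$. Hence
$\Gamma=\int_0^1\omega^\circ\omega^{\circ\Tr}\succ0$. Off the intervals $I_j$, we
have $X-X^\circ\to0$ as $t\to\infty$. Their lengths tend to zero and $\omega$ is
bounded, so $\int_t^{t+1}\omega\omega^{\Tr}\to\Gamma$. Assumption~\ref{as:pe}
follows for large enough $\tau$.

\emph{The critic.} For $s\in[1,2]$, the window defining $r(j^3+s)$ contains
$I_j$. Since $\gamma'$ never vanishes, $\int_{I_j}\norm u^2\to\infty$. So,
uniformly in $s\in[1,2]$,
\[
r(j^3+s)\to\infty,\qquad\psi(j^3+s)\to\psi^\circ(s).
\]
Some coordinate of $\psi^\circ$ is bounded away from zero on a subinterval of
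$[1,2]$. If $\WcHat$ were bounded, then by \eqref{eq:critic} that coordinate of
$\dot{\hat W}_c(j^3+s)$ would tend to $+\infty$ or to $-\infty$ uniformly on this
subinterval. Integration gives a contradiction. Hence $\WcTilde$ is unbounded.

\section{Conclusions}
For a well-defined actor law and under the drift bound of
Assumption~\ref{as:drift}, safety of the Q-learning scheme of \cite{bb} follows
from the single inequality \eqref{eq:key}. With PE and
Assumption~\ref{as:boundary}, the same inequality bounds the Bellman residual,
and the classical PE estimate then bounds the critic. Neither added assumption can
be deleted in general, and both are automatic for valid monotone radial barriers
on centred ellipsoids. We do not claim that they are the weakest possible.
Finding sharp conditions for general convex constraint sets is a natural next
question.

\end{document}
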